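# How much can privacy noise inflate a nonlinear correlation?

Claude

*Autonomous unpublished manuscript*

## Abstract

One party adds independent noise to its data $X\in\mathbb R^d$, and another computes the distance correlation between the release and its own data $Y$. The noise can raise this correlation, and we determine by how much. Suppose the squared distance correlation is at most $t$ before the noise is added. Its largest possible value afterwards, over all data distributions and all noise distributions, is

$$(1+o(1))\frac{\Lambda_dt}{\sqrt{1+\Lambda_d^2t^2}},\qquad \Lambda_d=(\sqrt2-1)\Big(\frac{3d}{4}\Big)^{3/8},$$

uniformly in $t$ as $d\to\infty$. Gaussian and Laplace noise both attain this curve. We also find the worst loss of distance variance, up to absolute constants, in every dimension and at every noise level. Only finite first moments are assumed.

## 1 Introduction

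Vepakomma, Pushpita and Raskar (2021) measure the distance correlation between Alice's data $X$ and Bob's data $Y$ from two private releases. Noisy projections of $X$ give the numerator. A separately privatized distance variance of the clean $X$ enters the denominator. The second release costs privacy budget, so it is tempting to omit it and normalize by the noisy data.

**Problem statement:** If $N$ is independent of $(X,Y)$, how much larger can the distance correlation of $(X+N,Y)$ be than that of $(X,Y)$?

### 1.1 Motivation

Let $G$ be a standard Gaussian vector. Adding noise of variance $\sigma^2$ to a unit projection of $X$ is equivalent to projecting $X+\sigma G$. By the projection identity of Huang and Huo (2017), the numerator above therefore estimates, for fixed $\sigma$, the distance covariance of $(X+\sigma G,Y)$. If the directions form an orthonormal basis, Bob holds $X+\sigma G$ itself and can pass it to any standard routine.

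#### 1.1.1 Benefits of a sharp bound

1. **Screening on privatized data.** Li et al. (2012) rank features by distance correlation. A bound on inflation says how weak a feature can be and still score highly after privatization. The guarantees of Vepakomma et al. (2021, 2022) concern particular estimators and do not give this worst case.

2. **Distance variance as a measure of spread.** Székely et al. (2007) bound the distance variance of an independent sum from above. The closest earlier result to ours is an example of Edelmann et al. (2020): adding a uniform variable on $[0,1]$ to a fair bit lowers its squared distance variance from $1/4$ to $8/45$. We know of no earlier determination of how large the loss can be.

3. **A replacement for data processing.** Distance correlation does not obey the data processing inequality; see Kinney and Atwal (2014). We find the optimal replacement for additive noise in high dimension. Our curve is modelled on the mutual information curves of Calmon et al. (2018).

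### 1.2 Contributions

1. We find the exact asymptotic inflation curve (Theorem 3). In particular, the worst inflation factor is $(1+o(1))\Lambda_d$.
2. We give a sharp bound on the loss of distance variance for every dimension and noise level (Theorem 1).
3. At any fixed level of per-attribute privacy, we exhibit bounded data whose squared distance correlation rises from $O(d^{-3/8})$ to $0.99$ (Theorem 4).

## 2 Preliminaries

All random vectors have finite first moments. The vectors $X\in\mathbb R^d$ and $Y$ are nonconstant, and $Y$ has any dimension. The noise $N\in\mathbb R^d$ is independent of $(X,Y)$, and $Z=X+N$.

Primes denote an independent copy of all variables, and bars denote centering. We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_p$ for the $L^p$ norm. The letters $c,C$ denote positive absolute constants.

### 2.1 Population distance correlation

**Distance covariance.** The kernel $k(x,x')=|x|+|x'|-|x-x'|$ satisfies $0\le k\le2\min(|x|,|x'|)$. It equals $\langle\phi(x),\phi(x')\rangle$ for a map $\phi$ into a Hilbert space.

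Let $K_X\in L^2(\mathbb P\otimes\mathbb P)$ be the double centering of $k(X,X')$, or equivalently of $-|X-X'|$. We also regard it as a positive semidefinite operator on $L^2(\mathbb P)$. Double centering is an orthogonal projection, so it does not increase $L^2$ norms. Put

$$\Omega(X,Y)=\langle K_X,K_Y\rangle,\qquad V(X)=\|K_X\|,\qquad \rho(X,Y)=\frac{\Omega(X,Y)}{V(X)V(Y)}.$$

Then $\Omega$ and $\rho$ are the squared distance covariance and squared distance correlation (Lyons, 2013; Sejdinovic et al., 2013). All three quantities are translation invariant, and $V$ is homogeneous of degree one. For any event $\mathcal A$ of positive probability,

$$V(X)=\|\operatorname{Cov}\phi(X)\|\le\mathbb E|X-X'|,\qquad \mathbb P(\mathcal A)\,V(X\mid\mathcal A)\le V(X).\tag{1}$$

The first inequality bounds a norm by a trace. The second follows from the law of total covariance, since $\|\cdot\|$ is monotone on positive operators.

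### 2.2 Additive noise

**The numerator only shrinks.** In terms of characteristic functions, $\Omega(X,Y)$ is a weighted integral of $|f_{X,Y}-f_Xf_Y|^2$ (Székely et al., 2007). Noise multiplies the integrand by $|f_N|^2\le1$. Hence

$$\Omega(Z,Y)\le\Omega(X,Y),\qquad \rho(Z,Y)\le\frac{V(X)}{V(Z)}\,\rho(X,Y).\tag{2}$$

**Size of the noise.** Let $r(W)$ be the infimum of the radii of closed balls that contain $W$ with probability at least $1/2$. Conditioning on either summand gives $r(X),r(N)\le r(Z)$.

## 3 Method

### 3.1 Approach

By (2), inflation requires a loss of distance variance. The following heuristic explains the exponent $3/8$.

Suppose the noisy points are typically a large distance $\ell$ apart. Expanding the square root, as in El Karoui (2010) and Zhu et al. (2020), suggests

$$K_Z\approx\frac{\langle \bar Z,\bar Z'\rangle}{\ell}+\frac{\overline{|Z|^2}\;\overline{|Z'|^2}}{4\ell^3}.$$

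Linear structure is damped by $\ell^{-1}$, while variation in length is damped by $\ell^{-3}$. The noise contributes about $\ell/\sqrt d$ of its own. If $V(X)$ comes from variation in length, these last two terms balance at $\ell\asymp d^{1/8}$, leaving $V(Z)\asymp d^{-3/8}$.

The proofs show that no other data or noise can do worse. They replace the expansion by an operator inequality valid for every distribution.

### 3.2 Utility results

**Theorem 1 (Shrinkage bound).** *Let $s=r(N)/V(X)$. In every dimension,*

$$\frac{V(X)}{V(X+N)}\le C\min\Big\{(1+s)^3,\frac{\sqrt d}{s}\Big\}\le 8C\,d^{3/8}.$$

*For every $d$ and $s>0$, some $X$ and Gaussian $N$ attain the first bound up to an absolute constant.*

*Proof.* See Appendix B. ∎

To obtain the exact constant, we isolate a part of the noisy distance variance that $Y$ cannot explain.

**Theorem 2 (Decomposition bound).** *Consider a sequence of triples $(X,Y,N)$ with $d\to\infty$ and $V(X)=V(Y)=1$. If $V(Z)=O(d^{-3/8})$ and $\rho(X,Y)\to0$, then*

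$$V(Z)^2\ge\Omega(Z,Y)^2+(1-o(1))\Lambda_d^{-2}.$$

*Proof.* See Appendix C. ∎

Define

$$\Gamma_d(t)=\sup\{\rho(X+N,Y):\rho(X,Y)\le t\},\qquad \gamma(x)=\frac{x}{\sqrt{1+x^2}}.$$

The supremum is over all triples $(X,Y,N)$ as in Section 2.

**Theorem 3 (Inflation curve).** *As $d\to\infty$, uniformly in $0<t\le1$,*

$$\Gamma_d(t)=(1+o(1))\,\gamma(\Lambda_dt).$$

*This remains true if $X$ must be bounded, $Y$ must be binary, and $N$ must have i.i.d. Gaussian coordinates. The same holds for Laplace coordinates. In particular,*

$$\sup_{\rho(X,Y)>0}\frac{\rho(X+N,Y)}{\rho(X,Y)}=(1+o(1))(\sqrt2-1)\Big(\frac{3d}4\Big)^{3/8}.$$

*Proof.* The lower bound is in Appendix D.1. If the upper bound fails, there are $\eta>0$ and a sequence with $d\to\infty$ along which

$$\rho(Z,Y)>(1+\eta)\gamma(x),\qquad x=\Lambda_d\,\rho(X,Y).$$

Normalize $V(X)=V(Y)=1$. By (2), $x>0$. Since $\rho(Z,Y)\le1$, the sequence $x$ is bounded, so $\rho(X,Y)\to0$. Also by (2), $V(Z)\le\sqrt{1+x^2}/\Lambda_d$. Theorem 2 now gives

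$$\rho(Z,Y)\le(1+o(1))\,\gamma\big(\Lambda_d\Omega(Z,Y)\big)\le(1+o(1))\gamma(x),$$

a contradiction. The last assertion follows by taking the supremum of $\Gamma_d(t)/t$. ∎

### 3.3 Effect of the privacy level

The mechanism of Kenthapadi et al. (2013), used by Vepakomma et al. (2021), protects a change in one attribute of one record. For data in $[-1,1]^d$, a fixed privacy level of this kind corresponds to a fixed noise scale $\sigma$.

**Theorem 4 (Bounded attributes).** *Fix $\sigma>0$, and let $G$ have i.i.d. centered Gaussian or Laplace coordinates of variance one. For all large $d$ there are $X\in[-1,1]^d$ and $Y\in\{0,1\}$ with*

$$\rho(X,Y)=O_\sigma(d^{-3/8}),\qquad \rho(X+\sigma G,Y)\ge0.99.$$

*With $d^{-1/4}$ in place of $d^{-3/8}$, the label $Y$ can be a fair bit.*

*Proof.* See Appendix D.2. ∎

For Gaussian noise, $r(N)\asymp\sigma\sqrt d$. Theorem 1 and (2) then bound the inflation factor by $CV(X)/\sigma$. This is $O(1)$ when $\sigma$ is at least the diameter of the data, the scale needed to hide a whole record.

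## 4 Conclusion

At the population level, normalizing by the clean distance variance never overstates distance correlation. Normalizing by the noisy data can overstate its square by a factor asymptotic to $\Lambda_d$, and by no more. This quantifies the protection provided by the second private release.

## 5 Future work

Our constant is asymptotic, and we do not know the exact worst factor in any fixed dimension. We have not shown that $d^{-1/4}$ is optimal for balanced labels. It would also be useful to find the curve for the distances $|x-x'|^\alpha$.

## Appendix A: Lemmas on distance variance

We use the representation of Schoenberg (1938). For the measure $dw=d\theta/(2\sqrt\pi\,\theta^{3/2})$ on $(0,\infty)$,

$$\int(1-e^{-\theta u})\,dw=\sqrt u,\qquad\int\theta e^{-\theta u}\,dw=\frac1{2u^{1/2}},\qquad\int\theta^2e^{-\theta u}\,dw=\frac1{4u^{3/2}}.$$

For $b>0$ put $h_b(x)=(|x|^2+b)^{-1/2}$ and $F_b(x)=x\,h_b(x)$.

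**Lemma 1.** *For every random vector $W$, as operators,*

$$K_W\succeq(2b)^{3/2}\,\bar h_b(W)\bar h_b(W')+(2b)^{1/2}\langle\bar F_b(W),\bar F_b(W')\rangle.$$

*In particular, $(2b)^{3/2}\operatorname{Var}h_b(W)$ and $(2b)^{1/2}\|\operatorname{Cov}F_b(W)\|$ are both at most $V(W)$.*

*Proof.* Both sides annihilate constants, so it suffices to test a bounded centered $f$. We have

$$\langle f,K_Wf\rangle=\int\mathbb E\big[ff'e^{-\theta|W|^2}e^{-\theta|W'|^2}e^{2\theta\langle W,W'\rangle}\big]\,dw.$$

Each term in the series of the last exponential is a positive semidefinite kernel. Keeping the first two gives

$$\langle f,K_Wf\rangle\ge\int\big|\mathbb E[fe^{-\theta|W|^2}]\big|^2dw+\int\big|\mathbb E[fWe^{-\theta|W|^2}]\big|^2\,2\theta\,dw.$$

Cauchy–Schwarz against $\theta e^{-\theta b}$ in $L^2(dw)$ bounds the first integral below by $(2b)^{3/2}|\mathbb E[fh_b(W)]|^2$. Cauchy–Schwarz against $e^{-\theta b}$ in $L^2(2\theta\,dw)$ bounds the second below by $(2b)^{1/2}|\mathbb E[fF_b(W)]|^2$. ∎

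**Lemma 2.** *Let $W\in\mathbb R^d$ and $R>0$.*

*(a) $r(W)\le C\sqrt d\,V(W)$.*

*(b) If $|W|\le R$, then $\|\operatorname{Cov}W\|\le CR\,V(W)$ and $\operatorname{Var}|W|^2\le CR^3V(W)$.*

*(c) If $\mathbb P(|W|\le R)\ge1/4$, then*

$$R^2\,\mathbb P(|W|>2R)^2+\int_{2R}^\infty u\,\mathbb P(|W|>u)^2\,du\le CV(W)^2.$$

*Proof.* Write $\Delta F=F_1(W)-F_1(W')$ and $\Delta h=h_1(W)-h_1(W')$. Then

$$W-W'=\frac{\Delta F-W'\Delta h}{h_1(W)}.\tag{3}$$

(a) Assume $r(W)>0$. Scale and translate so that $r(W)=1/2$ and $\mathbb P(|W|\le1)\ge1/2$. With probability at least $1/4$, both $|W|\le1$ and $|W-W'|>1/4$.

On this event $|\Delta F|+|\Delta h|\ge c$. This is immediate if $|W'|>2$, and follows from (3) otherwise. Hence $\operatorname{tr}\operatorname{Cov}F_1(W)+\operatorname{Var}h_1(W)\ge c$. The trace is at most $\sqrt d$ times the norm, so Lemma 1 gives the claim.

(b) Scale to $R=1$. By (3),

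$$(W-W')(W-W')^{\mathsf T}\preceq4\,\Delta F\Delta F^{\mathsf T}+4(\Delta h)^2\,W'W'^{\mathsf T}.$$

Thus $\|\operatorname{Cov}W\|\le4\|\operatorname{Cov}F_1(W)\|+4\operatorname{Var}h_1(W)$. Also, $|W|^2=h_1(W)^{-2}-1$ is a Lipschitz function of $h_1(W)\in[2^{-1/2},1]$. Apply Lemma 1.

(c) Scale to $R=1$. Since $\operatorname{Var}h_1(W)\ge c\,\mathbb P(|W|>2)$, Lemma 1 bounds the first term and the integral over $[2,32]$.

For the rest we use the four-point variable studied by Lyons (2013) and Janson (2019). For independent copies $W_1,\dots,W_4$, put

$$H=|W_1-W_4|+|W_2-W_3|-|W_1-W_2|-|W_3-W_4|.$$

This is a signed sum of four copies of $K_W$, so $\|H\|_2\le4V(W)$. If $|W_3|,|W_4|\le1$, then $H\ge k(W_1,W_2)-4$.

Condition on $|W_1|,|W_2|>u$. The cosine $\chi$ of the angle between $W_1$ and $W_2$ has nonnegative mean, since they remain i.i.d. Hence $\chi\ge-1/2$ with probability at least $1/3$. In that case

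$$k(W_1,W_2)=\frac{2|W_1||W_2|(1+\chi)}{|W_1|+|W_2|+|W_1-W_2|}>\frac u4.$$

For $u\ge32$ we obtain $\mathbb P(H>u/8)\ge\mathbb P(|W|>u)^2/48$. Integrate against $u\,du$. ∎

The next inequality determines the constant in $\Lambda_d$. For $x,y\ge0$ put

$$\psi(x,y)=\sqrt{x^2+y^2}-\frac{x+y}{\sqrt2},\qquad\kappa=\frac{2-\sqrt2}4.$$

**Lemma 3.** *If $\xi\ge0$ has a finite fourth moment, then*

$$\mathbb E\psi(\xi,\xi')\le\frac{\sqrt2-1}2\,(\operatorname{Var}\xi^2)^{1/4}.$$

*Both sides equal $\kappa$ for a fair bit.*

*Proof.* The constant case is trivial. Otherwise scale so that $\operatorname{Var}\xi^2=1/4$, which makes the right side $\kappa$. For $x>y\ge0$,

$$\psi(x,y)=\frac{(x-y)^2/2}{\sqrt{x^2+y^2}+(x+y)/\sqrt2}\le\kappa\,\frac{2(x-y)^2}x.\tag{4}$$

Let $g(x)=\int_0^x2(1-u^3)_+\,du$, which increases from $0$ to $3/2$. We claim that

$$\frac{2(x-y)^2}x\le g(x)-g(y)+\frac{(x^2-y^2)^2}2.$$

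Both sides vanish as $x\downarrow y$. With $\tau=1-y^2/x^2\in[0,1]$, their derivatives in $x$ are $2\tau$ and $2(1-x^3)_++2x^3\tau$. The second is at least the first, which proves the claim.

Two i.i.d. variables in $[0,3/2]$ have mean absolute difference at most $3/4$. Therefore

$$\mathbb E\psi(\xi,\xi')\le\kappa\big(\mathbb E|g(\xi)-g(\xi')|+\operatorname{Var}\xi^2\big)\le\kappa.\qquad∎$$

**Lemma 4.** *Let $W$ be centered with a finite fourth moment. Put $\Sigma=\operatorname{Cov}W$ and $m^2=\mathbb E|W|^2>0$.*

*(a) $V(W)\le\mathbb E\psi(|W|,|W'|)+\sqrt{2\|\Sigma\|}$. If $|W|$ takes two values, then also $V(W)\ge\mathbb E\psi(|W|,|W'|)-\sqrt{2\|\Sigma\|}$.*

*(b) $V(W)\le C\big(\|\Sigma\|/m+\operatorname{Var}|W|^2/m^3\big)$.*

*Proof.* Write $|W-W'|=\sqrt{|W|^2+|W'|^2}+D$ and $e_\theta=e^{-\theta|W|^2}$. The first summand contributes $\int\bar e_\theta\otimes\bar e_\theta\,dw$ to $K_W$. Its norm is at most

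$$\int\operatorname{Var}e_\theta\,dw=\mathbb E\psi(|W|,|W'|).$$

Equality holds when $|W|$ takes two values, since all the $\bar e_\theta$ are then proportional. The second summand contributes at most $\|D\|_2$. Now $D^2\le2|\langle W,W'\rangle|$ and $\mathbb E\langle W,W'\rangle^2=\|\Sigma\|^2$, which gives (a).

For (b), Chebyshev's inequality gives $q:=\mathbb P(|W|<m/2)\le2\operatorname{Var}|W|^2/m^4$. The event $\{|W|,|W'|<m/2\}$ has probability $q^2$, and on it $\psi,|D|\le m$. It contributes at most $2mq$ to $\mathbb E\psi+\|D\|_2$. Off this event, rationalizing $D$ and using (4) give

$$|D|\le\frac{4|\langle W,W'\rangle|}m,\qquad\psi\le\frac{8(|W|^2-|W'|^2)^2}{m^3}.$$

Adding the contributions proves (b). ∎

## Appendix B: Proof of the shrinkage bound

Normalize $V(X)=1$. Put $\delta=V(Z)$ and $R=1+r(X)+r(N)$. Lemma 2(a) gives

$$r(X),\,r(N)\le C\sqrt d\,\delta.\tag{5}$$

**Lemma 5.** *Suppose $\delta$ is below a small absolute constant. After translating $X$ and $N$, there are independent centered vectors $\tilde X,\tilde N$ of length at most $10R$, whose laws are within $C\delta$ in total variation of those of $X,N$, such that*

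$$V(\tilde X)\ge1-C\delta,\qquad\|\operatorname{Cov}\tilde X\|+\|\operatorname{Cov}\tilde N\|\le CR\delta,$$

$$\operatorname{Var}|\tilde X|^2+\operatorname{Var}|\tilde N|^2\le CR^3\delta.$$

*Moreover, $m=(\mathbb E|\tilde X|^2)^{1/2}$ satisfies $m^3\le CR^3\delta$.*

*Proof.* Translate so that $|X|\le R$ and $|N|\le R$ each have probability at least $1/2$. Then $\mathbb P(|Z|\le2R)\ge1/4$. For $W\in\{X,N\}$, independence gives $\mathbb P(|W|>u+R)\le2\mathbb P(|Z|>u)$. By Lemma 2(c),

$$R^2\,\mathbb P(|W|>5R)^2+\int_{5R}^\infty u\,\mathbb P(|W|>u)^2\,du\le C\delta^2.\tag{6}$$

Let $\tilde X,\tilde N$ have the laws of $X,N$ conditioned to have length at most $5R$. The total variation bounds follow from (6), since $R\ge1$.

Let $\mathcal A=\{|X|>5R\}$ and $\mu=\mathbb E\phi(\tilde X)$, so that $|\mu|^2\le10R$. Then

$$\operatorname{Cov}\phi(X)\preceq\mathbb E(\phi(X)-\mu)^{\otimes2}\preceq\operatorname{Cov}\phi(\tilde X)+2\mathbb E[\phi(X)^{\otimes2};\mathcal A]+2\mathbb P(\mathcal A)\mu^{\otimes2}.$$

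By (6), the last term has norm at most $C\delta$. For the middle term,

$$\big\|\mathbb E[\phi(X)^{\otimes2};\mathcal A]\big\|^2=\mathbb E[k(X,X')^2;\ |X|,|X'|>5R]\le C\delta^2,$$

using $k\le2\min(|X|,|X'|)$ and (6). Hence $V(\tilde X)\ge1-C\delta$.

Translate again so that $\tilde X$ and $\tilde N$ are centered. By (1), $V(\tilde X+\tilde N)\le4\delta$. Apply Lemma 2(b) to this sum. Covariance matrices add, and the variables $|\tilde X|^2$, $|\tilde N|^2$, $\langle\tilde X,\tilde N\rangle$ are uncorrelated. This proves the two moment bounds.

Finally, Lemma 4(b) gives $1/2\le C\delta(R/m+R^3/m^3)$. Since $m\le10R$, the last assertion follows. ∎

**Upper bound in Theorem 1.** Here $s=r(N)$, so (5) gives $1/\delta\le C\sqrt d/s$. To prove $1/\delta\le C(1+s)^3$, we may assume $\delta$ is small.

By (1), $m\ge V(\tilde X)/\sqrt2\ge1/3$. Markov's inequality and the total variation bound give $r(X)\le2m$. Thus $R/m\le5+3s$, and Lemma 5 gives $1/\delta\le C(R/m)^3\le C'(1+s)^3$.

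The bound of order $d^{3/8}$ follows by considering $s\le d^{1/8}$ and $s>d^{1/8}$ separately.

**Sharpness.** Let $X=BS/\sqrt d$, where $B$ is a fair bit and $S$ is independent and uniform on $\{\pm1\}^d$. Lemma 1 and (1) give $V(X)\asymp1$. Take Gaussian $N=\sigma G$, so that $s\asymp\sigma\sqrt d$. With $m_Z^2=\mathbb E|Z|^2\asymp(1+s)^2$,

$$\|\operatorname{Cov}Z\|=m_Z^2/\sqrt d,\qquad\operatorname{Var}|Z|^2=\tfrac14+2\sigma^2+2\sigma^4d\le C(1+m_Z^4/d).$$

Lemma 4(b) gives $V(Z)\le C\max\{(1+s)^{-3},s/\sqrt d\}$. ∎

## Appendix C: Proof of the decomposition bound

It suffices to show that every subsequence has a further subsequence satisfying the conclusion. Use the translations and notation of Lemma 5. By (5), $R=O(d^{1/8})$. Hence $R\delta\to0$, $R^3\delta=O(1)$ and $\mathbb E|\tilde X|^4=O(1)$.

Put $b=\mathbb E|\tilde N|^2$ and $\ell=\sqrt{2b}$. Markov's inequality gives $r(N)\le2\sqrt b\le20R$. Theorem 1 gives $1+r(N)\ge c\delta^{-1/3}$. Therefore $\ell\asymp d^{1/8}$.

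By Lemma 5 we can pass to a subsequence along which

$$(|X|,\ |N|^2-b)\ \Rightarrow\ (\xi,\zeta),$$

where $\xi,\zeta$ are independent and $\mathbb E\xi^4,\mathbb E\zeta^2<\infty$. The covariance bounds also show that $\langle X,N\rangle$ and $\langle N,N'\rangle$ tend to zero in probability.

**Step 1: the length of $X$ must vary.** Lemmas 4(a) and 5, with uniform integrability, give $1\le\mathbb E\psi(\xi,\xi')$. By Lemma 3, $v=\operatorname{Var}\xi^2$ satisfies

$$\sqrt v\ge\frac4{(\sqrt2-1)^2}.\tag{7}$$

**Step 2: this variation survives in $K_Z$.** Let $U=2\ell^3(\ell^{-1}-h_b(Z))$. Since $|Z|^2-b$ is tight, $U=|Z|^2-b+o_{\mathbb P}(1)$. Thus

$$(|X|,U)\ \Rightarrow\ (\xi,\ \xi^2+\zeta).$$

Lemma 1 gives $\operatorname{Var}U\le4\ell^3\delta=O(1)$. A tight sequence with bounded variances is bounded in $L^2$, so $U$ is uniformly integrable.

Fix $\beta>0$ and put $g_\beta=(\xi^2+\beta)^{-1/2}$. By (7), $\operatorname{Var}h_\beta(X)\to\operatorname{Var}g_\beta>0$. Let $f$ be $h_\beta(X)$ standardized to mean zero and variance one, and put $T_0=f\otimes f$. Lemma 1 gives

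$$\langle K_Z,T_0\rangle\ge\frac{\operatorname{Cov}(U,f)^2}{4\ell^3}=\frac{v_\beta+o(1)}{4\ell^3},\qquad v_\beta=\frac{\operatorname{Cov}(\xi^2,g_\beta)^2}{\operatorname{Var}g_\beta}.\tag{8}$$

The variable $2\beta^{3/2}(\beta^{-1/2}-g_\beta)$ lies in $[0,\xi^2]$ and tends to $\xi^2$ as $\beta\to\infty$. By dominated convergence, $v_\beta\to v$.

Lemma 1 applied to $X$ gives $K_X\succeq(2\beta)^{3/2}\operatorname{Var}(h_\beta(X))\,T_0$. Since $K_Y\succeq0$ and $\langle K_X,K_Y\rangle\to0$, it follows that $\langle T_0,K_Y\rangle\to0$.

**Step 3: the noise contributes separately.** Let $\Pi$ be the orthogonal projection of $L^2(\mathbb P)$ onto the span of the centered coordinates of $F_b(N)$. Then $\|\Pi\|\le\sqrt d$.

The map $F_b$ is bounded by one and is $b^{-1/2}$-Lipschitz. Since $|X|$ is tight, $\mathbb E|F_b(Z)-F_b(N)|^2\to0$. Bounded convergence also gives

$$\mathbb E|\bar F_b(N)|^2=\mathbb E|F_b(N)|^2-\mathbb E\langle F_b(N),F_b(N')\rangle\to\tfrac12.$$

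Applying $\Pi$ to each coordinate, we obtain $\mathbb E|\Pi\bar F_b(Z)|^2\to1/2$. For $T_1=\Pi/\|\Pi\|$, Lemma 1 yields

$$\langle K_Z,T_1\rangle\ge\frac{\ell\,\mathbb E|\Pi\bar F_b(Z)|^2}{\sqrt d}=(1+o(1))\frac\ell{2\sqrt d}.\tag{9}$$

As $N$ is independent of $(X,Y)$, the operator $T_1$ is orthogonal to both $T_0$ and $K_Y$.

**Step 4: combining the contributions.** The Gram matrix of $K_Y,T_0,T_1$ tends to the identity. Bessel's inequality, (8) and (9) therefore give

$$\delta^2\ge\Omega(Z,Y)^2+\frac{v_\beta^2}{16\ell^6}+\frac{\ell^2}{4d}-o(d^{-3/4}).$$

For $x\ge0$, the arithmetic–geometric mean inequality gives

$$\frac{x^2}{16\ell^6}+3\cdot\frac{\ell^2}{12d}\ge\frac{\sqrt x}4\Big(\frac{3d}4\Big)^{-3/4},\tag{10}$$

with equality when $\ell^8=3x^2d/4$. Take $x=v_\beta$, let $d\to\infty$, and then let $\beta\to\infty$. By (7),

$$\liminf\ \Lambda_d^2\big(\delta^2-\Omega(Z,Y)^2\big)\ge\frac{(\sqrt2-1)^2\sqrt v}4\ge1.\qquad∎$$

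## Appendix D: Constructions

Let $B$ be uniform on $\{0,1\}$ or on $\{1,2\}$, and let $S$ be uniform on $\{\pm1\}^d$. Let $G$ be as in Theorem 4, with $B,S,G$ independent. Put

$$X_0=BS/\sqrt d,\qquad Z_0=X_0+\sigma_dG,\qquad\ell^2=2\mathbb E|Z_0|^2.$$

For large $d$, choose $\sigma_d$ so that $\ell^8=3d/64$. Then $\sigma_d\asymp\ell^{-3}$.

**Lemma 6.** *As $d\to\infty$, $V(X_0)\to\mathbb E\psi(B,B')>0$ and*

$$V(Z_0)^2=(1+o(1))\Big(\frac{\ell^2}{4d}+\frac{(\operatorname{Var}B^2)^2}{16\ell^6}\Big).$$

*Proof.* The first claim follows from Lemma 4(a). Put $Q=|Z_0|^2-\ell^2/2$. Conditionally on $B,B'$, the coordinates are independent. Expanding sixth moments of sums of independent centered variables gives

$$\|Q-\overline{B^2}\|_6+\|\langle Z_0,Z_0'\rangle\|_6=O(\ell^2/\sqrt d)=O(\ell^{-2}).$$

Thus $|Z_0-Z_0'|^2=\ell^2+L$, where $L=Q+Q'-2\langle Z_0,Z_0'\rangle$ is bounded in $L^6$. For all $x\ge-\ell^2$,

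$$\Big|\sqrt{\ell^2+x}-\ell-\frac x{2\ell}+\frac{x^2}{8\ell^3}\Big|\le\frac{|x|^3}{\ell^5}.\tag{11}$$

Substituting $x=L$ and double centering gives

$$K_{Z_0}=\frac{\langle Z_0,Z_0'\rangle}\ell+\frac{QQ'}{4\ell^3}+O_{L^2}(\ell^{-5}).$$

The two main terms are orthogonal because $Z_0$ is symmetric. The claim follows from $\operatorname{Cov}Z_0=\ell^2I/(2d)$ and $\mathbb EQ^2\to\operatorname{Var}B^2$. ∎

**Lemma 7.** *Let $Y\sim\operatorname{Bernoulli}(p)$ be independent of $W$, let $a\in\mathbb R^d$, and put $J=|W-W'+a|-|W-W'|$. Then*

$$K_{W+aY}=K_W+(\mathbb EJ)K_Y+\Delta,\qquad\|\Delta\|^2\le2p\operatorname{Var}J.$$

*Both $K_W$ and $\Delta$ are orthogonal to $K_Y$, and $\|K_Y\|=2p(1-p)$.*

*Proof.* The distance between $W+aY$ and its copy is $|W-W'|+|Y-Y'|J^*$. For either outcome with $Y\ne Y'$, the variable $J^*$ has the law of $J$. Let $\Delta$ be the double centering of $-|Y-Y'|(J^*-\mathbb EJ)$. This variable has conditional mean zero given $Y,Y'$, and its second moment is $2p(1-p)\operatorname{Var}J$. Finally, $K_Y=2\bar Y\bar Y'$, which is orthogonal to $K_W$ by independence. ∎

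### D.1 Lower bound for the inflation curve

Fix $W$ and $\lambda>0$. Take $|a|=\lambda/(2p)$ and let $p\to0$. The triangle inequality gives

$$0\le|a|-J\le2\min(|W-W'|,|a|).\tag{12}$$

By dominated convergence, $2p\,\mathbb EJ\to\lambda$ and $p\operatorname{Var}J\to0$. Lemma 7 then gives

$$\rho(W+aY,Y)\to\gamma\big(\lambda/V(W)\big).$$

Apply this to $W=X_0$ and $W=Z_0$, with $B$ a fair bit and $\lambda=tV(X_0)$. The correlation before noise tends to $\gamma(t)<t$. Therefore

$$\Gamma_d(t)\ge\gamma\Big(t\,\frac{V(X_0)}{V(Z_0)}\Big).$$

By Lemma 6 and the equality case of (10),

$$V(X_0)\to\kappa,\qquad V(Z_0)^2=(1+o(1))\,\tfrac18(3d/4)^{-3/4}.$$

Since $\sqrt8\,\kappa=\sqrt2-1$, we have $V(X_0)/V(Z_0)=(1+o(1))\Lambda_d$. The resulting bound is uniform in $t$, because $\gamma((1-\eta)x)\ge(1-\eta)\gamma(x)$ for $0\le\eta\le1$. ∎

### D.2 Proof for bounded attributes

Take $B$ uniform on $\{1,2\}$ and $X=X_0+aY$, with $a$ parallel to $(1,\dots,1)$. At the end we multiply data and noise by $\sigma/\sigma_d$, which preserves correlations. The coordinates of $X_0$ are $o(\sigma_d)$. The rescaled data thus lie in $[-1,1]^d$ for large $d$, provided the coordinates of $a$ are at most $\sigma_d/(2\sigma)$.

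Below, $M$ is a large fixed constant. Recall that $V(X_0)\asymp1$ and $V(Z_0)\asymp\ell^{-3}$.

**A rare label.** Give $a$ the coordinates $\sigma_d/(2\sigma)$, so that $|a|\asymp_\sigma\ell$. Take $p=M\ell^{-4}$.

For $W=Z_0$, both squared lengths in $J$ have bounded variance. Hence

$$J=\sqrt{\ell^2+|a|^2}-\ell+O_{L^2}(1/\ell).$$

The middle term in Lemma 7 has norm at least $c_\sigma M\ell^{-3}$. The other terms have norm $O_\sigma((1+\sqrt M)\ell^{-3})$. For large $M$, the noisy correlation is therefore at least $0.99$.

For $W=X_0$, (12) gives $\operatorname{Var}J=O(1)$ and $\mathbb EJ\le|a|$. Thus $V(X)=V(X_0)+o(1)$ and $\rho(X,Y)=O(p|a|)=O_\sigma(d^{-3/8})$.

**A fair label.** Take $p=1/2$ and $|a|^2=M\ell^{-2}$.

For $W=Z_0$ we have $\|\langle a,W-W'\rangle\|_6=O_M(\ell^{-4})$. Applying (11) to both lengths gives $J=M/(2\ell^3)+o_{L^2}(\ell^{-3})$. By Lemma 7, the noisy correlation is again at least $0.99$ when $M$ and then $d$ are large.

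For $W=X_0$, put $A=X_0-X_0'$. Chebyshev's inequality applied to $\langle X_0,X_0'\rangle$ gives $\mathbb P(|A|<1)=O(1/d)$. By symmetry of $A$ and concavity of the square root,

$$\mathbb EJ\le\mathbb E\big(\sqrt{|A|^2+|a|^2}-|A|\big)\le\frac{|a|^2}2+|a|\,\mathbb P(|A|<1)=O(d^{-1/4}).$$

Since $|J|\le|a|\to0$, we have $V(X)=V(X_0)+o(1)$. Hence $\rho(X,Y)=O(d^{-1/4})$. ∎
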